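# Minimax-Optimal Transportable Offline Reinforcement Learning under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Ren and Yang (2026) showed how to learn a policy for a target Markov decision process from two confounded source datasets, each of which shares only part of the target's mechanism. Their suboptimality bound grows with the dimensions of the state and of the negative outcome. We determine the minimax leading term for their model and show that it involves neither dimension. It is

$$H^2\sqrt{C_1d_{\rm IV}/K_1}+H\sqrt{C_2r/K_2}.$$

Here $H$ is the horizon, $K_i$ and $C_i$ are the size and coverage coefficient of source $i$, and $r$ is a feature rank. The quantity $d_{\rm IV}$ is the sum of the inverse squared canonical correlations between features and instruments. Under the same assumptions, our algorithm attains this rate up to a factor $\sqrt{\log(H/\delta)}$ and an explicit $\widetilde O(1/K_1+1/K_2)$ remainder. It tests candidate models along the gradient of a pilot value function. We prove matching lower bounds, and show that $H^2$ improves to an optimal $H^{3/2}$ when density ratios are bounded.

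## 1 Introduction

A policy learned offline is often deployed in an environment that produced none of its training data. The logged actions may also have depended on variables that nobody recorded. Liao, Ren and Yang (2026), henceforth LRY, study an episodic Markov decision process (MDP) with both difficulties. Their first source is confounded, has an instrument, and shares the target's rewards and transitions given an auxiliary variable $W$, the negative outcome. Their second source shares the target's law of $W$.

Their main theorem (Theorem 7.5) concerns an algorithm called CAT-CMDP. With noise levels and norm bounds treated as constants, it bounds the suboptimality by

$$\widetilde O\left(H^2\sqrt{\frac{C_1^*C_w\,d\,d_S}{L^2K_1}}+H^2\sqrt{\frac{C_2^*\,r^2d_S(d_W+r^2)}{K_2}}\right).\tag{1.1}$$

Here $d$, $d_S$ and $d_W$ are the dimensions of the features, the state and $W$. The number $L$ is the instrument strength in the weakest direction, and $C_1^*,C_w,C_2^*$ are second moments of density ratios. LRY give no lower bound. We ask which factors in (1.1) are necessary.

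**Key Challenges.** First, each transition has $d\,d_S$ unknown parameters, and an analysis in total variation pays for all of them. To first order, a policy's value is sensitive to only one component of the error in the mean next state. That direction is unknown and changes with the state and action.

Second, the direction depends on the comparator policy. The comparator is unknown and may be far from optimal, so a pilot estimate need not approximate its value function.

Third, a lower bound needs a behavior policy that hides the causal effect while the structural noise stays exactly Gaussian.

**Our Contributions.**

- *A sharper upper bound.* Under the assumptions of LRY, the leading term of our bound replaces $d\,d_S/L^2$ by $d_{\rm IV}\le d/L^2$. In the second term it replaces $r^2d_S(d_W+r^2)$ by $r$, and $H^2$ by $H$ (Corollary 4.2).
- *An improvement at every sample size.* The same algorithm also satisfies a bound with no remainder. Up to logarithms, it matches the first term of (1.1) and improves the second by a factor of at least $\sqrt{r\,d_S}$ (Theorem 4.1(ii)).
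- *Matching lower bounds.* Both leading terms are optimal, for every profile of instrument strengths (Theorem 4.3).
- *Necessity of two qualifications.* Our sharp bound has a remainder that depends on $d_S$, and our output may lie outside a prescribed policy class. Neither can be avoided (Proposition 4.4).

### 1.1 Related Works

**Confounded and transportable reinforcement learning.** The model, the transport argument and the pessimistic template are those of LRY. Instruments were used earlier in offline reinforcement learning by Fu et al. (2022), Yu, Yang and Fan (2022), and Liao et al. (2024). The last work treats additive Gaussian dynamics, with a sample complexity linear in the state dimension.

**Gaussian dynamics.** Without confounding and transport, the model is the kernelized nonlinear regulator of Kakade et al. (2020). The offline bounds of Chang et al. (2021) and Uehara and Sun (2022) allow a weaker notion of coverage. They estimate the whole kernel, and their leading terms contain the state dimension. The variance-dependent bounds of Wang et al. (2024) scale with the log-size of the model class. To our knowledge, a sharp leading term free of $d_S$ is new in this special case too.

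**Pessimism and sharp rates.** We combine several known ideas:

- pessimism over a set of models (Uehara and Sun, 2022);
- reference value functions (Zhang, Zhou and Ji, 2020; Xiong et al., 2023);
- fitting a model where it affects value (Ayoub et al., 2020), and in particular along value gradients (Voelcker et al., 2022);
- the law of total variance (Azar, Munos and Kappen, 2013).

As in Xiong et al. (2023), our remainder depends on the conditioning of the features. The factor $H^{3/2}$ is known to be optimal in tabular problems with bounded density ratios (Li et al., 2024). Xi and Xie (2026) show that general value-function approximation costs an extra horizon factor. Our $H^2$ lower bound has a different cause, namely second-moment coverage.

### 1.2 Preliminaries

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\dagger$ for the pseudoinverse. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c$ denotes such a constant. The vector $\xi$ is standard Gaussian, and $\varphi,\Phi$ are the standard normal density and distribution function.

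**Concentration.** We use three published inequalities.

- (P1) Suppose $\mathbb E e^{y^\top\epsilon}\le e^{|y|^2/2}$ for all $y$. For a fixed matrix $B$, we have $|B\epsilon|\le\|B\|_F+\sqrt{2t}\|B\|$ with probability at least $1-e^{-t}$ (Hsu, Kakade and Zhang, 2012).
- (P2) A $k\times p$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt p+\sqrt{2t}$ with probability at least $1-e^{-t}$ (Davidson and Szarek, 2001).
- (P3) Let $N$ be a random $k\times p$ matrix with $\|N\|\le b$ and $\|\mathbb ENN^\top\|,\|\mathbb EN^\top N\|\le v$. The mean of $n$ independent copies is within $c(\sqrt{vt/n}+bt/n)$ of $\mathbb EN$ in operator norm, with probability at least $1-(k+p)e^{-t}$ (Tropp, 2012).

**Gaussian smoothing.** For measurable $f$ with $|f|\le b$, put $Gf(\mu)=\mathbb Ef(\mu+\xi)$. Differentiating the density gives $\nabla Gf(\mu)=\mathbb E[\xi f(\mu+\xi)]$ and $\nabla^2Gf(\mu)=\mathbb E[(\xi\xi^\top-I)f(\mu+\xi)]$. Hence, for any $\iota>0$,

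$$|\nabla Gf(\mu)|\le\sqrt{\operatorname{Var}f(\mu+\xi)}\le b,\qquad\|\nabla^2Gf(\mu)\|\le2b,\tag{1.2}$$

$$|\nabla Gf(\mu)|\le\sqrt{2\iota}\;\mathbb E|f(\mu+\xi)|+be^{-\iota}.\tag{1.3}$$

To verify these, test against a unit vector $y$. The gradient bound in (1.2) is Cauchy–Schwarz. For (1.3), split according to whether $|y^\top\xi|\le\sqrt{2\iota}$.

### 1.3 Roadmap

We describe the model in §2, the algorithm in §3 and the guarantees in §4. The proofs are in the appendices.

## 2 Confounded Markov Decision Processes

### 2.1 Problem Setting

States lie in $\mathbb R^{d_S}$ and negative outcomes in $\mathbb R^{d_W}$. The action set is arbitrary. The learner knows the initial law $\mu_1$ and constants $\sigma_s,\sigma_w,m>0$. It also knows feature maps $\phi(s)$, $\psi(s,a,w)$ and $\omega(s,z)$ with values in the unit ball of $\mathbb R^d$.

A *model* is a collection $\beta=\{(M_h,\Theta_h,\zeta_h)\}_{h=1}^H$. We require that $\|M_h\|\le m$, and that $\zeta_h$ and the $d_S$ columns of $\Theta_h$ lie in the unit ball. When action $a$ is assigned in state $s$ at step $h$, the model draws

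$$W\sim N(M_h^\top\phi(s),\sigma_w^2I),\qquad S'\mid W\sim N(\Theta_h^\top\psi(s,a,W),\sigma_s^2I),$$

and pays mean reward $\zeta_h^\top\psi(s,a,W)$.

**Policy evaluation.** Policies are Markov and may be randomized. With $V_{H+1}=0$ and $\psi=\psi(s,a,w)$, the Bellman equations are

$$\begin{aligned}F_h(s,a,w)&=\zeta_h^\top\psi+\mathbb EV_{h+1}(\Theta_h^\top\psi+\sigma_s\xi),\\ Q_h(s,a)&=\mathbb EF_h(s,a,M_h^\top\phi(s)+\sigma_w\xi),\\ V_h(s)&=\mathbb E_{a\sim\pi_h(s)}Q_h(s,a).\end{aligned}\tag{2.1}$$

All three functions are bounded by $H$ in absolute value. The value of $\pi$ is $J(\pi;\beta)=\mathbb E_{\mu_1}V_1$. The target is a model $\beta^*$. We write $J(\pi)=J(\pi;\beta^*)$, and $\mathbb E_\pi$ for expectation under $\pi$ in the target.

**Observational data.** The two datasets are independent. Source $i$ supplies $K_i\ge3$ i.i.d. trajectories that record $S_h,A_h,W_h$. Source 1 also records rewards $R_h\in[-1,1]$ and instruments $Z_h$. In source 1, put

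$$\psi_h=\psi(S_h,A_h,W_h),\quad\bar\psi_h=\mathbb E[\psi_h\mid S_h,Z_h],\quad\Sigma_h=\mathbb E\psi_h\psi_h^\top,\quad\bar\Sigma_h=\mathbb E\bar\psi_h\bar\psi_h^\top.$$

**Assumption 2.1.** For every $h$:

1. In source 1, given $(S_h,Z_h)$, the residual $S_{h+1}-\Theta_h^{*\top}\psi_h$ is $N(0,\sigma_s^2I)$, and $R_h-\zeta_h^{*\top}\psi_h$ has mean zero.
2. The vector $\bar\psi_h$ is a linear function of $\omega(S_h,Z_h)$, and $\bar\Sigma_h\succeq L^2\Sigma_h$ for a constant $L\in(0,1]$.
3. In source 2, given $S_h$, we have $W_h\sim N(M_h^{*\top}\phi(S_h),\sigma_w^2I)$.

The residuals in condition 1 may depend arbitrarily on $A_h$. This is the confounding. Define

$$d_{\rm IV}=\max_h\operatorname{tr}(\bar\Sigma_h^\dagger\Sigma_h)\le\frac d{L^2},\qquad r=\max_h\operatorname{rank}\mathbb E^{(2)}[\phi(S_h)\phi(S_h)^\top].$$

The trace equals $\sum_kL_k^{-2}$, where the $L_k$ are the uncentered canonical correlations between features and instruments. A single weak direction therefore contributes $L^{-2}$ rather than $dL^{-2}$.

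The *leverage* of a random vector $x$ is $\operatorname{ess\,sup}x^\top(\mathbb Exx^\top)^\dagger x$. Let $\kappa_1\ge1$ bound the leverages of $\psi_h$ and $\omega(S_h,Z_h)$ in source 1, for all $h$. Let $\kappa_2\ge1$ bound those of $\phi(S_h)$ in source 2. Bounded features have finite leverage, so this is not an additional assumption.

### 2.2 Relation to the Model of LRY

By *the assumptions of LRY* we mean the hypotheses of their Theorem 7.5, together with two conditions used in its proof. These are that the true bridge functions belong to their linear class and that $|R_h|\le1$.

**Lemma 2.2.** Under the assumptions of LRY, the target is a model in the sense of §2.1, and Assumption 2.1 holds with their constant $L$. Moreover, $\Theta_h^{*\top}\psi(s,a,\cdot)$ is constant almost everywhere, for every $(s,a)$.

*Proof.* See §A. ∎

Our setting is thus more general, since it lets $W$ affect the next state as well as the reward.

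## 3 Directional CAT Algorithm

### 3.1 Estimation and Confidence Sets

Each step $h$ gives three regressions of the form $Y=T^{*\top}x+\epsilon\in\mathbb R^p$. Each has an input $X$, a feature $x=x(X)$ and an instrument $z$.

| index $j$ | source | $X$ | $x$ | $z$ | $Y$ | $T$ | $p$ |
|---|---|---|---|---|---|---|---|
| $(h,\mathsf W)$ | 2 | $(S_h,A_h)$ | $\phi$ | $\phi$ | $W_h/\sigma_w$ | $M_h/\sigma_w$ | $d_W$ |
| $(h,\mathsf S)$ | 1 | $(S_h,A_h,W_h)$ | $\psi$ | $\omega$ | $S_{h+1}/\sigma_s$ | $\Theta_h/\sigma_s$ | $d_S$ |
| $(h,\mathsf R)$ | 1 | $(S_h,A_h,W_h)$ | $\psi$ | $\omega$ | $R_h/2$ | $\zeta_h/2$ | $1$ |

Given $z$, the noise is standard Gaussian in the first two rows, which we call the *Gaussian regressions*. In the third row it is centered and lies in $[-1,1]$. We omit $j$ when it is clear. For $\delta\in(0,1)$, put

$$t=\log(15H/\delta),\qquad\iota=t+\log(d\,d_Sd_WK_1K_2).$$

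Split source $i$ into three folds of $n=\lfloor K_i/3\rfloor$ trajectories. Let $\widehat{\mathbb E}_l$ denote the average over fold $l$.

**Pilot sets.** Stack fold 1 in matrices $\mathbf X,\mathbf Y,\mathbf Z$. Let $P$ be the orthogonal projector onto the column space of $\mathbf Z$, and let $k$ be its rank. The set $\mathcal C_j^0$ consists of all $T$ that obey the norm constraints of §2.1 and satisfy

$$\|P(\mathbf Y-\mathbf XT)\|\le\sqrt k+\sqrt p+\sqrt{2t}.\tag{3.1}$$

**Pilot directions.** Run (2.1) with two changes. Minimize its first two lines pointwise over the pilot sets, and maximize over $a$ in the third. Call the results $\underline F_h,\underline Q_h,\underline V_h$, and put $\underline J=\mathbb E_{\mu_1}\underline V_1$.

The *continuation function* of a Gaussian regression is

$$f_{(h,\mathsf W)}(X,y)=F_h(S_h,A_h,\sigma_wy),\qquad f_{(h,\mathsf S)}(X,y)=V_{h+1}(\sigma_sy).$$

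We write $\underline f_j$ for the pilot version and $f_j^{\pi,\beta}$ for policy $\pi$ in model $\beta$. We abbreviate $f_j^\pi=f_j^{\pi,\beta^*}$. The operator $G$ acts on the variable $y$. Using fold 1 only, choose any $\widetilde T\in\mathcal C_j^0$ and set

$$v_j(X)=\nabla G\underline f_j(X,\widetilde T^\top x),\qquad u_j(X)=v_j(X)/|v_j(X)|.\tag{3.2}$$

Where $v_j=0$, let $u_j$ be a fixed unit vector. For reward regressions, set $u_j=1$.

**Directional test.** Put $\widehat B_l=\widehat{\mathbb E}_l[zx^\top]$, $\widehat\Omega_l=\widehat{\mathbb E}_l[zz^\top]$ and $\widehat\Sigma=\widehat{\mathbb E}_3[xx^\top]$. Define

$$\Gamma=(\widehat B_1^\top\widehat\Omega_1^\dagger\widehat B_1)^\dagger\widehat B_1^\top\widehat\Omega_1^\dagger,\qquad\Upsilon=\tfrac1n\widehat\Sigma^{1/2}\Gamma\widehat\Omega_2\Gamma^\top\widehat\Sigma^{1/2}.$$

For a $d\times p$ matrix $\Delta$, let $\|\Delta\|_{u,n}^2=\widehat{\mathbb E}_3[(x^\top\Delta u(X))^2]$, and let $\|\Delta\|_u$ be the population version. The set $\mathcal C_j$ consists of all $T\in\mathcal C_j^0$ with

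$$\big\|\Gamma\,\widehat{\mathbb E}_2[z(Y-T^\top x)^\top]\big\|_{u,n}\le\alpha:=\sqrt{\operatorname{tr}\Upsilon}+\sqrt{2t\|\Upsilon\|}.\tag{3.3}$$

The threshold $\alpha$ does not depend on $p$, however much $u(X)$ varies with $X$. This is what removes $d_S$ and $d_W$.

### 3.2 Pessimistic Policy Learning

**Algorithm 1 (Directional CAT).**

1. Construct the pilot sets (3.1) and the directions (3.2).
2. Construct $\mathcal C=\prod_j\mathcal C_j$ from (3.3).
3. Return $\widehat\pi\in\arg\max_\pi\min_{\beta\in\mathcal C}J(\pi;\beta)$, where the maximum is over all policies.

If some set is empty, return any policy. The algorithm needs no knowledge of $L$, $\kappa_i$ or the coverage. Like LRY, we take the extrema to be attained and measurably selectable. We make no claim about computation.

## 4 Theoretical Results

### 4.1 Analysis for Directional CAT

**Definition (Coverage).** Let $\varrho_j^\pi$ be the density of the law of $X_j$ under $\pi$ in the target, relative to its law in the corresponding source. We call $\pi$ *covered* if all these densities exist and are square-integrable.

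For a Gaussian regression, let $\tau_j^\pi(X)^2=\operatorname{Var}_\xi f_j^\pi(X,T^{*\top}x+\xi)$. For a reward regression, let $\tau_j^\pi=2$. With $j$ ranging over the regressions of source $i$, and norms taken under that source, define

$$C_i^\pi=\max_j\|\varrho_j^\pi\|_{L^2}^2,\qquad\bar C_i^\pi=\max_j\|\varrho_j^\pi\|_{L^\infty},\qquad\Lambda_i^\pi=\sum_j\|\varrho_j^\pi\tau_j^\pi\|_{L^2}.$$

**Theorem 4.1 (Suboptimality of Directional CAT).** Suppose that Assumption 2.1 holds, and put

$$\varepsilon^2=\frac{\kappa_1(d+d_S+\iota)}{L^2K_1}+\frac{\kappa_2(r+d_W+\iota)}{K_2}.$$

With probability at least $1-\delta$, both of the following hold for every covered policy $\pi$.

(i)
$$J(\pi)-J(\widehat\pi)\lesssim\Lambda_1^\pi\sqrt{\frac{d_{\rm IV}+t/L^2}{K_1}}+\Lambda_2^\pi\sqrt{\frac{r+t}{K_2}}+\big(\Lambda_1^\pi+\Lambda_2^\pi+H^3\sqrt\iota\big)\varepsilon^2.$$

(ii)
$$J(\pi)-J(\widehat\pi)\lesssim H^2\sqrt{\frac{C_1^\pi(1+\sigma_s^{-2})\,d\,d_S\,\iota}{L^2K_1}}+H^2\sqrt{\frac{C_2^\pi\,r(d_W+m^2/\sigma_w^2)\,\iota}{K_2}}.$$

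Moreover,

$$\Lambda_i^\pi\le3\min\Big\{H^2\sqrt{C_i^\pi},\;H^{3/2}\sqrt{\bar C_i^\pi}\Big\}.\tag{4.1}$$

If step 3 is restricted to a class $\Pi$, then (ii) still holds for all covered $\pi\in\Pi$. Part (i) still holds for those that are also optimal among all policies.

**Corollary 4.2.** Under the assumptions of LRY, let $\pi^*$ be the best policy in their class $\Pi$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\begin{aligned}J(\pi^*)-J(\widehat\pi)\lesssim{}&H^2\sqrt{\frac{C_1^*C_w(d_{\rm IV}+t/L^2)}{K_1}}+H\sqrt{\frac{C_2^*(r+t)}{K_2}}\\&+\Big(H^2\sqrt{C_1^*C_w}+H\sqrt{C_2^*}+H^3\sqrt\iota\Big)\varepsilon^2.\end{aligned}$$

*Proof.* See §B for both statements. ∎

The leading terms do not involve $d_S,d_W,m,\sigma_s,\sigma_w$ or $\log K_i$. When $K_1=K_2$, they dominate once the sample size exceeds a polynomial in $H,d,d_S,d_W,\kappa_1,\kappa_2,1/L$ and $t$. Part (ii) of Theorem 4.1 applies before that point as well.

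### 4.2 Minimax Lower Bounds

**Theorem 4.3 (Lower bounds).** Let $H\ge2$, $C\ge400$ and $d_S\ge1+64\sigma_s^2\log(16H)$. Consider any bound below, and suppose that the sample size appearing in it is large enough. Then there is a finite family of instances satisfying Assumption 2.1 with the following property. For every learner, on some member of the family, $J(\pi^*)-J(\widehat\pi)$ is at least a universal constant times that bound, with probability at least $1/7$. Here $\pi^*$ is optimal among all policies.

- (a) For any $d\ge3$ and any canonical correlations $1,1,L_1,\dots,L_{d-2}\in(0,1]$: the bound $H^2\sqrt{Cd_{\rm IV}/K_1}$ with $C_1^{\pi^*}\le C$, and the bound $H^{3/2}\sqrt{Cd_{\rm IV}/K_1}$ with $\bar C_1^{\pi^*}\le C$.
- (b) For any $r\ge1$: the bound $H^2\sqrt{Cr/K_2}$ with $C_2^{\pi^*}\le C$, and the bound $H^{3/2}\sqrt{Cr/K_2}$ with $\bar C_2^{\pi^*}\le C$.
- (c) For any $r\ge1$: the bound $H\sqrt{Cr/K_2}$ with $C_2^{\pi^*}\le C$.

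In each case, the other source may be arbitrarily large and has density ratios at most $30$. The leverages are bounded independently of the sample sizes. The families in (a) and (c) satisfy the assumptions of LRY, with $C_w=1$ in (a).

Parts (a) and (c) match the leading terms of Corollary 4.2. Parts (a) and (b) match those of Theorem 4.1(i), under either bound in (4.1). The gap is at most a factor $O(\sqrt t)$, and it is a constant when $L^2d_{\rm IV}\ge t$ and $r\ge t$.

The next result shows that the two qualifications in the upper bound are needed.

**Proposition 4.4.** Let $H=d=2$, $\sigma_s=1$ and $K_1\ge d_S$, with $K_2$ arbitrary. In each situation below there is a family satisfying Assumption 2.1, with $r=1$ and $C_1^{\pi^*},C_2^{\pi^*}\lesssim1$, whose minimax expected suboptimality is $\gtrsim\sqrt{d_S/K_1}$.

1. The learner is unrestricted, $L\ge1/2$, and $\kappa_1$ may grow with $K_1$.
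2. We have $L=1$ and $\kappa_1,\kappa_2\le2$, but the learner must return a member of a given class $\Pi$ and is compared with the best member $\pi^*$.

*Proof.* See §D for both statements. ∎

## 5 Conclusion

In the transportable confounded MDP of LRY, the leading statistical cost is determined by the horizon, the coverage, the rank $r$ and the canonical correlations of the instrument. The dimensions of the state and of the negative outcome enter only at second order. We have not determined the best possible remainder, so the exact minimax rate at small sample sizes remains open.

## A Proof of Lemma 2.2

Fix $h$ and omit it. LRY assume that $S'=f^s(S,A,W)+\epsilon^s$, with a latent variable $U$ such that

$$\epsilon^s\perp(A,W)\mid(S,U),\quad W\perp(A,U)\mid S,\quad Z\perp U\mid S,\quad Z\perp\epsilon^s\mid(S,U).$$

Their transition bridge is $f^s+\mathbb E[\epsilon^s\mid S]$, which equals $\Theta^{*\top}\psi$ by realizability. Put $e=\epsilon^s-\mathbb E[\epsilon^s\mid S]$, so that $S'=\Theta^{*\top}\psi+e$. The displayed relations give $W\perp e\mid S$ and $Z\perp e\mid S$. The law of $e$ given $S$ is shared by source 1 and the target, by the invariance that underlies their transport formula.

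Assign action $a$ in state $s$ in the target. Then $S'$ is the sum of the independent vectors $\Theta^{*\top}\psi(s,a,W)$ and $e$. LRY assume that this sum is Gaussian with covariance $\sigma_s^2I$.

Cramér's theorem (1936) states that independent real summands of a Gaussian variable are Gaussian, possibly degenerate. Each coordinate of the first vector is bounded, so it is almost surely constant. Hence $e\sim N(0,\sigma_s^2I)$ given $S$, and also given $(S,Z)$. This proves the claims about transitions.

The reward condition is their moment equation for the reward bridge. Their completeness condition says that $\mathbb E[R-\zeta^\top\psi\mid S,Z]$ is linear in $\omega$ whenever $|\zeta|\le1$. Taking differences shows that $\bar\psi$ is linear in $\omega$. Finally, their stability inequality reads $\zeta^\top\bar\Sigma\zeta\ge L^2\zeta^\top\Sigma\zeta$ for all $\zeta$. ∎

## B Proof for the Convergence of Directional CAT

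We use two lemmas, which are proved in §C. Write $\Delta=T-T^*$ and

$$e_1^2=\frac{d_{\rm IV}+t/L^2}{K_1},\quad e_2^2=\frac{r+t}{K_2},\quad\eta_1^2=\frac{(1+\sigma_s^{-2})d\,d_S\iota}{L^2K_1},\quad\eta_2^2=\frac{r(d_W+m^2/\sigma_w^2)\iota}{K_2}.$$

**Lemma B.1 (Analysis of the confidence sets).** There are a universal constant $c_0>0$ and an event $\mathcal E$ of probability at least $1-\delta$ on which $\beta^*\in\mathcal C$. On $\mathcal E$, every regression $j$ of source $i$ also satisfies the following, under the law of that source.

- (a) $\mathbb E|\Delta^\top x|^2\lesssim\eta_i^2$ for all $T\in\mathcal C_j^0$.
- (b) If $\varepsilon\le c_0$, then $\sup_{T\in\mathcal C_j^0}|\Delta^\top x|\lesssim\varepsilon$ for almost every $x$.
- (c) If $\varepsilon\le c_0$, then $\|\Delta\|_u\lesssim e_i+\varepsilon^2$ for all $T\in\mathcal C_j$.

Given $\pi$ and $\beta$, define for each Gaussian regression

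$$v_j^\pi=\nabla Gf_j^\pi(X,T^{*\top}x),\qquad\bar v_j=\int_0^1\nabla Gf_j^{\pi,\beta}(X,T^{*\top}x+\lambda\Delta^\top x)\,d\lambda.$$

For reward regressions, put $v_j^\pi=\bar v_j=2$. By (1.2), we have $|v_j^\pi|\le\tau_j^\pi$ and $|\bar v_j|\le2H$.

**Lemma B.2 (Analysis of the directions).** Suppose that $\mathcal E$ holds and $\varepsilon\le c_0$. If $\pi$ is covered and $J(\pi)\ge\underline J$, then for every $\beta\in\mathcal C$ and every $j$,

$$\mathbb E_\pi\big|\bar v_j-|v_j^\pi|u_j\big|\lesssim H^2\sqrt\iota\,\varepsilon.$$

**Proof of Theorem 4.1.** Work on $\mathcal E$. Fix a covered $\pi$, and let $\beta$ minimize $J(\pi;\cdot)$ over $\mathcal C$. Since $\beta^*\in\mathcal C$,

$$J(\widehat\pi)\ge\min_{\beta'\in\mathcal C}J(\widehat\pi;\beta')\ge J(\pi;\beta).$$

Telescope the Bellman equations of $\beta$ along a target trajectory. A Gaussian regression contributes the expectation of $Gf_j^{\pi,\beta}(X,T^{*\top}x)-Gf_j^{\pi,\beta}(X,T^\top x)$. A reward regression contributes that of $-2\Delta^\top x$. Therefore

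$$J(\pi)-J(\widehat\pi)\le J(\pi)-J(\pi;\beta)=-\sum_j\mathbb E_\pi[x_j^\top\Delta_j\bar v_j].\tag{B.1}$$

*Part (ii).* By Cauchy–Schwarz and Lemma B.1(a), each term of source $i$ is at most $cH\sqrt{C_i^\pi}\,\eta_i$. Summing gives (ii).

*Part (i).* If $\varepsilon>c_0$, the claim follows from $J(\pi)-J(\widehat\pi)\le2H\lesssim H^3\varepsilon^2$. So assume that $\varepsilon\le c_0$.

Let $\underline\pi$ be greedy for $\underline Q$. Backward induction gives $J(\underline\pi;\beta')\ge\underline J$ for all $\beta'\in\mathcal C$. Hence $J(\widehat\pi)\ge\underline J$, and there is nothing to prove if $J(\pi)<\underline J$.

Otherwise Lemma B.2 applies. By coverage, Lemma B.1(b) also holds almost surely under $\pi$. Thus

$$\begin{aligned}|\mathbb E_\pi[x^\top\Delta\bar v_j]|&\le\mathbb E_\pi\big[\tau_j^\pi|x^\top\Delta u_j|\big]+c\varepsilon\,\mathbb E_\pi\big|\bar v_j-|v_j^\pi|u_j\big|\\&\lesssim\|\varrho_j^\pi\tau_j^\pi\|_{L^2}\,\|\Delta\|_u+H^2\sqrt\iota\,\varepsilon^2.\end{aligned}$$

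Insert Lemma B.1(c) and sum over the $3H$ regressions to obtain (i).

*Inequality (4.1).* Rewards contribute at most $2H\sqrt{C_1^\pi}$ to $\Lambda_1^\pi$, and $C_1^\pi\le\bar C_1^\pi$. For Gaussian regressions we have $\tau_j^\pi\le H$, which gives the first bound.

The corresponding $(\tau_j^\pi)^2$ are conditional variances of distinct increments of the Doob martingale of $\sum_h\zeta_h^{*\top}\psi(S_h,A_h,W_h)\in[-H,H]$. Their expectations therefore sum to at most $H^2$. Also $\|\varrho_j^\pi\tau_j^\pi\|_{L^2}^2\le\bar C_i^\pi\,\mathbb E_\pi(\tau_j^\pi)^2$. Cauchy–Schwarz over $h$ gives the second bound.

*Restricted classes.* Inequality (B.1) remains valid for $\pi\in\Pi$. If $\pi$ is optimal among all policies, then $J(\pi)\ge J(\underline\pi)\ge\underline J$, so Lemma B.2 applies directly. ∎

**Proof of Corollary 4.2.** In the notation of LRY, $C_i^*$ bounds the second moment of the density ratio of $(S_h,A_h)$ in source $i$. Thus $C_2^{\pi^*}=C_2^*$. Their $C_w$ bounds the conditional second moment of the density ratio of $W_h$ given $S_h$ in source 1. Since $W_h\perp A_h\mid S_h$, the joint ratio factorizes, and $C_1^{\pi^*}\le C_1^*C_w$.

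By Lemma 2.2, $F_h(s,a,\cdot)$ in the target is almost everywhere a constant plus a function bounded by $1$. Hence $\tau_{(h,\mathsf W)}^{\pi^*}\le1$ and $\Lambda_2^{\pi^*}\le H\sqrt{C_2^*}$. Now apply Theorem 4.1(i) and (4.1). ∎

## C Proof of Lemmas in §B

### C.1 Proof of Lemma B.1

Fix a regression. Put $\bar x=\mathbb E[x\mid z]$, $\Sigma=\mathbb Exx^\top$ and $\bar\Sigma=\mathbb E\bar x\bar x^\top$. For source 2 we have $\bar x=x$, and $L$ and $d_{\rm IV}$ should be read as $1$ and $r$.

We use five events, each of which fails with probability at most $e^{-t}$. A union bound over the $3H$ regressions gives total failure probability at most $\delta$. In every application of (P3), the logarithmic factor is $O(\iota)$.

*Step 1: the true parameter passes both tests.* Conditionally on $\mathbf Z$, inequality (3.1) holds at $T^*$ by (P2), or by (P1) for rewards. This is the first event.

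Next, condition on folds 1 and 3 of both sources and on this regression's fold-2 instrument matrix $\mathbf Z_2$. This fixes $u$, $\Gamma$ and $\alpha$. The vectorized fold-2 noise matrix $E$ satisfies the hypothesis of (P1). At $T^*$, the left side of (3.3) is the Euclidean norm of the image of $E$ under the linear map

$$E\mapsto\big(n^{-3/2}\,x_l^\top\Gamma\mathbf Z_2^\top E\,u(X_l)\big)_{l\in\text{fold }3}.$$

Because $|u|=1$, this map has squared Frobenius norm $\operatorname{tr}\Upsilon$ and squared operator norm at most $\|\Upsilon\|$. So (P1) gives (3.3). This is the second event.

For every $T\in\mathcal C_j^0$, the triangle inequality now yields

$$\|P\mathbf X\Delta\|^2\lesssim k+p+t,\qquad\|P\mathbf X\Delta\|_F^2\lesssim\min(k,p)(k+p+t)\lesssim kp\,\iota.\tag{C.1}$$

Here $k\le d$, and $k\le r$ in source 2.

*Step 2: part (a).* Let $N=\bar xx^\top+x\bar x^\top-\bar x\bar x^\top$, so that $\mathbb EN=\bar\Sigma$. Since $\bar x$ is linear in $z$, its fold-1 data matrix satisfies $P\bar{\mathbf X}=\bar{\mathbf X}$. Expanding $|P\mathbf Xy-\bar{\mathbf X}y|^2\ge0$ gives

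$$n^{-1}|P\mathbf Xy|^2\ge y^\top\widehat{\mathbb E}_1[N]\,y\qquad\text{for all }y.$$

Put $D=(\bar\Sigma+\lambda I)^{-1/2}$, $g=Dx$ and $\bar g=D\bar x$. Then $|g|^2,|\bar g|^2\le1/\lambda$ and $\mathbb E\bar g\bar g^\top\preceq I$. Also $\|DND\|\le3/\lambda$ and

$$(DND)^2\preceq3\big(|g|^2\bar g\bar g^\top+|\bar g|^2gg^\top+|\bar g|^2\bar g\bar g^\top\big).$$

Hence $\|\mathbb E(DND)^2\|\le9\nu/\lambda$. Here $\nu=d$ in source 1, and $\nu=1$ in source 2, where $g=\bar g$.

Take $\lambda=c\nu\iota/n$ with $c$ large. By (P3), $\widehat{\mathbb E}_1N\succeq(\bar\Sigma-\lambda I)/2$. This is the third event. Summing over the columns of $\Delta$ gives

$$L^2\,\mathbb E|\Delta^\top x|^2\le\tfrac2n\|P\mathbf X\Delta\|_F^2+\lambda\|\Delta\|_F^2.$$

We may first project the columns of $\Delta$ onto the range of $\Sigma$. Then $\|\Delta\|_F^2$ is at most $4rm^2/\sigma_w^2$, $4d_S/\sigma_s^2$ and $1$ in the three rows of the table. With (C.1), this proves (a).

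*Step 3: part (b).* Restrict $x$ and $z$ to the ranges of their second-moment matrices, and whiten them. Then $|x|^2,|z|^2\le\kappa_i$. The matrix $B=\mathbb Ezx^\top$ satisfies $B^\top B=\bar\Sigma\succeq L^2I$, and $\operatorname{tr}\bar\Sigma^{-1}\le d_{\rm IV}$. By (P3), for $l=1,2$,

$$\|\widehat B_l-B\|,\ \|\widehat\Omega_l-I\|,\ \|\widehat\Sigma-I\|\ \lesssim\sqrt{\kappa_i\iota/n}\ \lesssim L\varepsilon.\tag{C.2}$$

This is the fourth event. Choose $c_0$ so that these norms are at most $L/2$. Then $|\widehat B_1y|\ge|By|/2$ for every $y$, and so

$$n^{-1}\mathbf X^\top P\mathbf X=\widehat B_1^\top\widehat\Omega_1^{-1}\widehat B_1\succeq\bar\Sigma/6.\tag{C.3}$$

In particular, the pseudoinverses in $\Gamma$ are true inverses on these subspaces. Both sides of (3.1) and (3.3) are then unchanged by whitening, when $T$ is transformed so as to preserve $T^\top x$. This justifies working in the new coordinates.

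By (C.1) and (C.3),

$$|\Delta^\top x|^2\le\kappa_i\|\Delta\|^2\lesssim\frac{\kappa_i(k+p+t)}{L^2n}\lesssim\varepsilon^2.$$

This proves (b). It also gives $\|\Delta\|_F^2=\mathbb E|\Delta^\top x|^2\lesssim\varepsilon^2$.

*Step 4: part (c).* The matrix $\Gamma\widehat\Omega_1\Gamma^\top$ is the inverse of the left side of (C.3). Hence $\Gamma\Gamma^\top\preceq12\bar\Sigma^{-1}$. With (C.2), this gives $\alpha\lesssim e_i$. Since $\Gamma\widehat B_1=I$, it also gives

$$\|\Gamma\widehat B_2-I\|\le\|\Gamma\|\,\|\widehat B_2-\widehat B_1\|\lesssim\varepsilon.$$

Both $T$ and $T^*$ satisfy (3.3), so $\|\Gamma\widehat B_2\Delta\|_{u,n}\le2\alpha$. Therefore

$$\|\Delta\|_{u,n}\le2\alpha+\|\widehat\Sigma\|^{1/2}\|\Gamma\widehat B_2-I\|\,\|\Delta\|_F\lesssim e_i+\varepsilon^2.$$

It remains to pass to the population seminorm. Given fold 1, the vectors $\chi=x\otimes u(X)$ of fold 3 are i.i.d., with $|\chi|^2\le\kappa_i$. Put $\Xi=\mathbb E\chi\chi^\top$ and $D'=(\Xi+\lambda'I)^{-1/2}$, where $\lambda'=c\kappa_i\iota/n$.

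Apply (P3) to $D'\chi\chi^\top D'$, with $b=v=\kappa_i/\lambda'$. For large $c$ it gives $\Xi\preceq2\widehat{\mathbb E}_3[\chi\chi^\top]+\lambda'I$. This is the fifth event. Since $\lambda'\lesssim\varepsilon^2$,

$$\|\Delta\|_u^2\le2\|\Delta\|_{u,n}^2+\lambda'\|\Delta\|_F^2\lesssim e_i^2+\varepsilon^4.\qquad∎$$

### C.2 Proof of Lemma B.2

For reward regressions the left side is zero. Number the Gaussian regressions $j=1,\dots,2H$ in time order. Let $(X_j,Y_j)$ be their inputs and outputs along a target trajectory of $\pi$.

By coverage, Lemma B.1(b) holds almost surely along this trajectory. By (1.2), replacing pilot-set parameters by the true ones in either of the first two lines of (2.1) changes that line by at most $cH\varepsilon$. Backward induction gives

$$|(f_j^{\pi,\beta}-f_j^\pi)(X_j,Y_j)|\lesssim H^2\varepsilon\quad\text{almost surely}.$$

Use the Hessian bound in (1.2) to move the evaluation point in $\bar v_j$ to $T^{*\top}x$. Then apply the gradient bound to $f_j^{\pi,\beta}-f_j^\pi$. This yields

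$$|\bar v_j-v_j^\pi|\lesssim H^2\varepsilon\quad\text{almost surely}.\tag{C.4}$$

Now put $N_0=(\underline V_1-V_1^\pi)(S_1)$ and $N_j=(\underline f_j-f_j^\pi)(X_j,Y_j)$. Let $\mathcal F_j$ be the history up to $Y_j$, with $\mathcal F_0=\sigma(S_1)$. A maximum over actions is at least the average under $\pi$. The same replacement argument therefore gives

$$N_{j-1}\ge\mathbb E_\pi[N_j\mid\mathcal F_{j-1}]-cH\varepsilon.$$

We use this inequality in both directions of time. Iterating backward from $N_{2H}=0$ gives $N_j\ge-2cH^2\varepsilon$ almost surely. Iterating forward from $\mathbb E_\pi N_0=\underline J-J(\pi)\le0$ gives $\mathbb E_\pi N_j\le2cH^2\varepsilon$. Together these imply $\mathbb E_\pi|N_j|\le6cH^2\varepsilon$.

Move the evaluation point in (3.2) to $T^{*\top}x$, and apply (1.3) to $\underline f_j-f_j^\pi$. Since $e^{-\iota}\le1/K_1\le\varepsilon$,

$$\mathbb E_\pi|v_j-v_j^\pi|\lesssim H\varepsilon+\sqrt\iota\,\mathbb E_\pi|N_j|+He^{-\iota}\lesssim H^2\sqrt\iota\,\varepsilon.\tag{C.5}$$

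Finally, $v_j=|v_j|u_j$ implies $\big|v_j^\pi-|v_j^\pi|u_j\big|\le2|v_j-v_j^\pi|$. Combine this with (C.4) and (C.5). ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 4.3

In all our families, the sign of one projection of the state persists over time. A decision matters only in rare critical cells.

**Common construction.** Put $\rho=1/(16H)$, and define $b$ by $\Phi(-b)=\rho$. Then $1\le b^2\le2\log(16H)$. There are $k_0$ cells. In (a), $k_0=d-2$. In (b) and (c), $k_0=r$ and all $L_k=1$. Put $D_0=\sum_kL_k^{-2}$ and $\nu_k=L_k^{-2}/D_0$.

The actions are $-1,0,1$, and $\mu_1=N(0,\sigma_s^2I)$. Define

$$y(s)=\frac{s_1+\dots+s_{d_S-1}}{\sigma_s\sqrt{d_S-1}}.$$

The label $\ell(s)\in\{0,\dots,k_0\}$ is a function of the last coordinate, chosen so that $\mathbb P(\ell=k)=\rho\nu_k$ for $k\ge1$ under $N(0,\sigma_s^2)$. States with $\ell\ne0$ are *critical*.

The last column of $\Theta_h$ is zero, and its other columns are equal. The next value $y'$ is thus a mean plus standard Gaussian noise. All orthogonal components, including the label, are fresh noise. At label $0$, the mean of $y'$ is $b\operatorname{sgn}y$. The sign of $y$ changes with probability at most $2\rho$ per step, so each sign always has probability in $[1/4,3/4]$. Rewards are noiseless.

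The unknown parameter is $\theta\in\{\pm\gamma\}^{H\times k_0}$. Only one source, of size $K$, will depend on $\theta$. Set

$$\gamma^2=\frac{D_0}{4\rho qK},\qquad q=\begin{cases}40\rho/C&\text{for second-moment coverage},\\20/C&\text{for bounded ratios}.\end{cases}$$

In both cases $q\le1/20$. Take $K$ large enough that $\gamma\le\min\{1/b,\ 1/\sqrt{k_0},\ m/(\sigma_w\sqrt{k_0})\}$. In each family below, the columns of $\Theta_h$ then have squared norm at most $16\sigma_s^2(b^2+1)/(d_S-1)\le1$, and $\|M_h\|\le m$.

Let $\pi^*$ play $0$ at label $0$ and $\operatorname{sgn}\theta_{h,k}$ in cell $k$. We verify three properties for each family.

- (L1) All actions are optimal at label $0$. In cell $k$, we have $V_h^*-Q_h^*=\lambda_h(1-a\operatorname{sgn}\theta_{h,k})$, where $\lambda_h\ge0$ does not depend on the signs of $\theta$.
- (L2) Flipping one sign of $\theta$ changes the law of a trajectory by KL divergence $2\gamma^2\rho q/D_0$.
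- (L3) In the informative source, the density ratio of $\pi^*$ is at most $20/q$ on critical states and at most $20$ elsewhere.

**These properties imply the bounds.** By (L3), the ratio has supremum at most $20/q$. Its second moment equals its mean under $\pi^*$, which is at most $20+20\rho/q$. So the required coverage holds.

Let $\bar a_{h,k}$ be the mean action of $\widehat\pi$ at step $h$ in the target, given label $k$. By (L1) and the performance difference identity,

$$J(\pi^*)-J(\widehat\pi)=\sum_{h,k}\rho\nu_k\lambda_h(1-\bar a_{h,k}\operatorname{sgn}\theta_{h,k}).$$

For a fixed $\widehat\pi$, the number $\bar a_{h,k}\in[-1,1]$ does not depend on $\theta_{h,k}$. By (L2) and Pinsker's inequality, neighboring data laws are within $1/2$ in total variation.

Pair neighbors, as in Assouad's method. Under a uniform prior on $\theta$, the suboptimality then has mean at least $\frac\rho2\sum_h\lambda_h$. It never exceeds $2\rho\sum_h\lambda_h$. For some $\theta$, it is therefore at least $\frac\rho4\sum_h\lambda_h$ with probability at least $1/7$.

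We will find that $\sum_h\lambda_h\gtrsim H^2\gamma$ in (a) and (b), and $\sum_h\lambda_h\gtrsim H\gamma$ in (c). The two choices of $q$ give $\gamma\asymp H\sqrt{CD_0/K}$ and $\gamma\asymp\sqrt{HCD_0/K}$. These yield the stated bounds.

**Family (a).** Let $\phi$ be a constant unit vector, and let $W\sim N(0,\sigma_w^2I)$ in all domains. Take

$$\psi=\tfrac14\big(\mathbf 1\{y>0\},\ \operatorname{sgn}(y)\mathbf 1\{\ell=0\},\ a\mathbf 1\{\ell=1\},\dots,a\mathbf 1\{\ell=k_0\}\big).$$

The reward is $\frac14\mathbf 1\{y>0\}$. In cell $k$, the mean of $y'$ is $\theta_{h,k}a$.

Let $g_h$ be the difference in optimal value between $y>0$ and $y<0$, averaged over the label. Then $g_{H+1}=0$ and

$$g_h=\tfrac14+(1-\rho)(1-2\rho)g_{h+1}.$$

Hence $g_h\ge(H-h+1)/5$, and (L1) holds with $\lambda_h=(\Phi(\gamma)-\frac12)g_{h+1}$.

Source 2 uses $\theta=0$ and uniform actions. In source 1 the instrument is $Z=(Z_A,W)$. At label $0$, set $A=Z_A=0$. In cell $k$, let $Z_A=\pm1$ with probability $qL_k^2/2$ each, and in that case set $A=Z_A$. Otherwise $Z_A=0$, and the action is confounded as follows.

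Define $q_k\le q$ by $qL_k^2+(1-qL_k^2)q_k=q$. Let $U$ be the noise in $y'$, and let $\mathsf n=\frac12\mathbf 1_{[-1,1]}$. Set

$$\mathbb P(A=a\mid U,Z_A=0)=\frac{q_k}2\cdot\frac{\mathsf n(U+\theta_{h,k}a)}{\varphi(U)},\qquad a=\pm1.\tag{D.1}$$

These two probabilities sum to at most $q/(2\varphi(2))\le1/2$. The remaining mass goes to $A=0$. Given $Z_A=0$, the joint density of $(A,y')$ is

$$\begin{cases}\frac{q_k}2\mathsf n(y')&\text{for }A=\pm1,\\[2pt]\varphi(y')-\frac{q_k}2\big(\mathsf n(y'+\gamma)+\mathsf n(y'-\gamma)\big)\ \ge\frac12\varphi(y')&\text{for }A=0.\end{cases}\tag{D.2}$$

This does not depend on the sign of $\theta_{h,k}$. The sign matters only on the event $\{\ell=k,Z_A\ne0\}$. That event has probability $\rho q/D_0$, and on it the divergence is $2\gamma^2$. The chain rule gives (L2).

For (L3), the initial laws agree, so consider $h\ge2$. Under $\pi^*$, the density of $y$ is a mixture of $\varphi(y\mp b)$ plus the term $\rho\varphi(y-\gamma)$. The first part is at most three times the source-1 density. By (D.2), the source-1 density is also at least $\frac\rho4\max\{\varphi(y),\varphi(y-b)\}$. Considering $y\le b/2$ and $y\ge b/2$ separately gives

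$$\varphi(y-\gamma)\le e^{\gamma b/2}\max\{\varphi(y),\varphi(y-b)\}.$$

The state ratio is therefore at most $3+4\sqrt e<10$. Each nonzero action has probability $q/2$ in a critical cell, which proves (L3). The same state bound gives ratio at most $30$ in source 2.

Since $\mathbb E[A\mid S,Z]=Z_A$ and $\mathbb E[A\mid S]=0$, the matrices $\Sigma_h$ and $\bar\Sigma_h$ are block diagonal. They agree on the first two coordinates, and their ratio on the coordinate of cell $k$ is $L_k^2$. The canonical correlations are thus as prescribed, and $d_{\rm IV}=D_0+2\le3D_0$.

**Families (b) and (c).** Let $\phi$ be the $k$-th basis vector in cell $k$, and zero at label $0$. In cell $k$, the first coordinate $w_1$ of $W$ has mean $\sigma_w\theta_{h,k}$. All other means of $W$ are zero. Padding features with zeros to a common dimension, take

$$\psi=\tfrac14\big(\mathbf 1\{y>0\},\ \operatorname{sgn}(y)\mathbf 1\{\ell=0\},\ a\operatorname{sgn}(w_1)\mathbf 1\{\ell\ne0\},\ 1\big).$$

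In (b), the reward is as in (a), and the mean of $y'$ in critical states is $a\operatorname{sgn}w_1$. The recursion for $g_h$ is unchanged. So (L1) holds with $\lambda_h=(\Phi(1)-\frac12)(2\Phi(\gamma)-1)g_{h+1}$.

In (c), that mean is zero, and the reward is $\frac18(1+a\operatorname{sgn}(w_1)\mathbf 1\{\ell\ne0\})$. So (L1) holds with $\lambda_h=\frac18(2\Phi(\gamma)-1)$.

Source 1 uses uniform actions and $Z=(A,W)$. It replaces the sign of the mean of $w_1$ by a fresh fair coin, so its law does not depend on $\theta$. Comparing mixture weights bounds its state, action and $W$ ratios by $3$, $3$ and $2$.

Source 2 has uniform actions and zero rewards. At each step it draws the state afresh from the source-1 marginal, reweighted so that each cell has probability $\rho q/r$. Its ratios are at most $9/q$ on critical states and $9$ elsewhere, which gives (L3). A visit to cell $k$ at step $h$ contributes divergence $2\gamma^2$, which gives (L2).

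**Remaining assumptions.** In all families take $\omega=2\bar\psi$, a map that does not depend on $\theta$. Since $|\psi|\le1/2$, this gives Assumption 2.1 and the norm and completeness conditions that LRY impose on their linear classes.

Each feature vector takes finitely many values, with probabilities bounded below independently of $K$. The leverage is at most the reciprocal of the smallest such probability.

In (a) and (c), the target kernels are Gaussian and the rewards lie in $[0,1]$. The independence and discrepancy conditions of LRY hold by construction. Instrument completeness is immediate when $Z=(A,W)$, which we also take in source 2. In source 1 of family (a), $Z$ contains $W$, and the law of $A$ given $(S,Z_A)$ is an invertible triangular matrix on its support. So completeness holds there too. ∎

### D.2 Proof of Proposition 4.4

In both parts, $\mu_1=N(0,I)$, $\phi$ is a constant unit vector, $M_h=0$ and $\Theta_2=0$. Only step 2 pays a reward. Source 2 has uniform actions and standard Gaussian states, so it is uninformative.

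*Part 1.* Put $y=d_S^{-1/2}\sum_is_i$, $\lambda^2=1/(8K_1)$ and $\gamma=\lambda\sqrt{d_S}/2\le1$. With actions $-1,0,1$, take

$$\psi=\tfrac12\big(\mathbf 1\{y>0\},\ \lambda a\mathbf 1\{w\ne0\}+\mathbf 1\{w=0\}\big).$$

The reward is the first coordinate. For $\theta=\pm\gamma$, let every column of $\Theta_1$ be $(0,\operatorname{sgn}\theta)$. In the target, $y'$ then has mean $\theta a$.

In source 1, let $W=0$ with probability $\lambda^2$, and otherwise draw $W$ from the target law. Put $Z=W$ and $\omega=\bar\psi$. Draw the first action by (D.1) with $q_k=1/20$, and let the second action be $0$. The optimal policy plays $\operatorname{sgn}\theta$ and then $0$. By (D.2), its coverage coefficients are bounded by a universal constant.

Let $E_{22}=\operatorname{diag}(0,1)$. At both steps,

$$\Sigma_h-\bar\Sigma_h\preceq\tfrac{\lambda^2}4E_{22},\qquad\bar\Sigma_h\succeq\mathbb E\operatorname{Cov}(\bar\psi_h\mid S_h)=\tfrac{\lambda^2(1-\lambda^2)}4E_{22}.$$

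Hence we may take $L=1/2$.

By (D.2), the two data laws agree unless $W=0$ at step 1 of some trajectory. Their total variation distance is therefore at most $1/8$. Action $a$ at step 1 loses $\frac12(\Phi(\gamma)-\frac12)(1-a\operatorname{sgn}\theta)$. Averaged over the two signs, every learner loses $\gtrsim\gamma\asymp\sqrt{d_S/K_1}$.

*Part 2.* The actions are $0$ and $1$, and source 1 draws them uniformly. Take $Z=(A,W)$ and $\omega=\psi=\frac12(1,a)$. The reward is $a/2$. Let $S_2\sim N(\theta,I)$, where $\theta\in\{\pm\gamma\}^{d_S}$ and $\gamma=1/(2\sqrt{K_1})$. Since $|\theta|\le1/2$, all coverage coefficients are bounded.

Let $\Pi$ consist of the policies $a=\mathbf 1\{v^\top s>0\}$ with $v\in\{\pm1\}^{d_S}$. Such a policy has value $\frac12\Phi(v^\top\theta/\sqrt{d_S})$, and the argument of $\Phi$ lies in $[-1/2,1/2]$. Each coordinate with $v_i\ne\operatorname{sgn}\theta_i$ therefore costs $\gtrsim\gamma/\sqrt{d_S}$.

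Neighboring data laws have divergence $2K_1\gamma^2=1/2$. Under a uniform prior, each sign is thus wrong with probability at least $1/4$. The expected loss is $\gtrsim\gamma\sqrt{d_S}\asymp\sqrt{d_S/K_1}$. ∎
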